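\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}_\eps}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[Metrics of linear cost equivalent to $W_1$]{Metrics of Linear Cost Uniformly Equivalent to the Wasserstein Distance $W_1$ on Planar Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fourier-based and wavelet metrics are cheap substitutes for the Wasserstein distance $W_1$ between $N\times N$ images, but their constants of equivalence diverge with $N$. We show that a cheap substitute need not have this defect. For every $0<\eps<1/2$ we construct a metric, induced by a norm of the difference of the two images, which lies between $(1-\eps)W_1$ and $W_1$. It is evaluated by a fixed sequence of $O_\eps(N^2)$ operations: linear filters, followed by sums and maxima. In particular, the Euclidean distance $W_1$ on a planar grid has a deterministic approximation scheme with a number of arithmetic operations linear in the number of pixels. The proof rests on a quantitative flattening theorem for Lipschitz functions relative to an arbitrary measure. The constant in the cost is exponential in a power of $1/\eps$, and no practical efficiency is claimed.
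\end{abstract}

\keywords{Wasserstein distance; Fourier-based metrics; max-plus networks; quantitative differentiation; image analysis.}
\subjclass[2020]{49Q22, 68W25, 26B05, 68U10}

\maketitle

\section{Introduction}

The Kantorovich--Wasserstein distance $W_1$, or earth mover's distance, is a standard way of comparing images \cite{RTG}. Since its evaluation requires the solution of a large linear program, it is often replaced by a metric given by a formula. Such a substitute should cost little more than reading the two images. It should also be equivalent to $W_1$, with constants that do not deteriorate at high resolution.

The known substitutes meet only the first requirement. Auricchio, Codegoni, Gualandi, Toscani and Veneroni \cite{ACGTV} proposed the periodic Fourier-based metric $f_{1,2}$, which they evaluate by the fast Fourier transform. On the $N\times N$ grid in the unit square they proved
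\[
f_{1,2}\le W_1\le 2\pi N^2 f_{1,2}.
\]
Related substitutes are built from wavelets \cite{SJ}, from quadtrees \cite{IT}, and from Fourier multipliers followed by an $L^1$ norm \cite{NS}. In this way the ratio between the two constants of equivalence can be reduced to $O(\log N)$. Naor and Schechtman \cite{NS} showed that the ratio must diverge for metrics that embed isometrically in $L^1$. Gartland and Ostrovskii \cite{GO} recently proved that $\log N$ is the optimal order in that class (see \cite{GORY} for higher dimensions).

One may instead run an approximation algorithm. For $m$ points in the plane, algorithms with a constant factor \cite{Indyk}, or a factor $1+\eps$ \cite{KNP,FL}, run in time $m$ multiplied by powers of logarithms. The randomized scheme of \cite{ARSY} needs, for fixed $\eps$, time $m\log m$ multiplied by a power of $\log\log m$. These algorithms handle more general point sets than grids. Their bounds remain superlinear on grids, however, and the number they return need not define a metric.

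In this paper we show that both requirements can be met. For every sufficiently small $\eps$ we define a metric $\M$ on the probability measures on the $N\times N$ grid such that
\begin{equation}\label{main}
(1-C\eps)\,W_1\le \M\le W_1,
\end{equation}
and such that $\M$ is evaluated with at most
\begin{equation}\label{cost}
\exp(\eps^{-C})\,N^2
\end{equation}
arithmetic operations. Here $C$ is an absolute constant, and the ground distance is Euclidean. The sequence of operations does not depend on the images. It applies linear filters to their difference and then uses only sums and maxima, as in input convex neural networks \cite{AXK} and max-plus circuits \cite{HS}. The order $N^2$ is optimal, and is below that of the fast Fourier transform. We know of no earlier linear-time approximation of $W_1$ on planar grids within a factor independent of $N$.

The metric is defined by dynamic programming over nested rectangles, following Arora \cite{Arora}, but applied to Kantorovich potentials. At level $i$ the potential is described by about $P_i$ numbers on each side of a rectangle. The usual random-shift argument loses a fraction of order $1/P_i$ of the value at this level, and so requires $\sum_i1/P_i<\infty$. The tables have size exponential in $P_i$, so linear cost requires $P_i=O(i)$. The two conditions are incompatible.

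We overcome this by showing that the loss is smaller than $1/P_i$ by a power of $i$, on average over the levels. A potential can be cut cheaply where it is almost affine. With respect to Lebesgue measure, Lipschitz functions are almost affine at most points and scales \cite{Dorronsoro}. The relevant measure here is the transport density, for which we have no such information. We prove that, for an arbitrary measure and at most scales, a Lipschitz function can be \emph{made} almost affine near most points, while its gradient at those points and its global Lipschitz constant hardly change.

This statement is a quantitative relative of the differentiability theorem of Alberti and Marchese \cite{AM}. Its proof borrows from the description of the tangent space to a measure by vector fields with controlled divergence \cite{BBS}, from the stabilization of energies across scales \cite{Cheeger}, and from the correctors of homogenization theory. To combine the levels we use a maximal inequality and a Lipschitz truncation, in the spirit of \cite{AKT,AF}.

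Section \ref{sec:flat} fixes the notation and proves the flattening theorem. In Section \ref{sec:metric} we define the metrics and prove \eqref{main}. Section \ref{sec:cost} establishes \eqref{cost}, and Section \ref{sec:end} discusses the limits of the result.

\section{Lipschitz functions and arbitrary measures}\label{sec:flat}

We measure lengths in pixels, and set $G_N=\{0,\dots,N-1\}^2$ with $N\ge2$. For $f:G_N\to\R$ let $\langle u,f\rangle=\sum_{x\in G_N}u(x)f(x)$. For $\mu,\nu\in\mathcal P(G_N)$, Kantorovich duality gives
\begin{equation}\label{dual}
W_1(\mu,\nu)=\min_{\pi}\sum_{x,y}|x-y|\,\pi_{xy}
=\max_{\Lip u\le1}\langle u,\mu-\nu\rangle,
\end{equation}
where $\pi$ runs over transport plans and $u$ over functions on $\R^2$.

We write $B(x,r)$ for the closed disc, $\Lip(u;B)$ for the Lipschitz constant of $u$ on $B$, and
\[
\aff(u;B)=\inf_{\ell\text{ affine}}\ \sup_B|u-\ell|.
\]
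The letter $C$ denotes absolute constants, which may change from line to line. The parameters $\eta,\delta,\eps$ are negative powers of $2$, smaller than a suitable absolute constant. We fix a smooth even probability density $\varrho$ supported in $B(0,1)$, and put $\phi_s(x)=\int\phi(x+sz)\varrho(z)\,dz$.

Throughout this section, $\phi\in C^1(\R^2)$ satisfies $|\nabla\phi|\le1$. Thus $|\phi_s-\phi|\le s$, $|\nabla\phi_s|\le1$ and $|\nabla^2\phi_s|\le C/s$.

We first smooth $\phi$ while nearly preserving its derivatives along a given family of flows with small divergence.

\begin{lemma}\label{lem:smooth}
Let $\omega$ be a finite positive measure on $\R^2$, of mass $\|\omega\|>0$. Let $F_1,\dots,F_k$, with $k\le1/\eta$, be $\R^2$-valued measures such that $\sum_l|F_l|\le\omega$. Suppose that, for some $S>0$ and all $l$,
\begin{equation}\label{div}
\Big|\int\nabla\psi\cdot dF_l\Big|\le\frac{2\|\omega\|}{S}\,\|\psi\|_\infty
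\qquad\text{for all }\psi\in C_c^1(\R^2).
\end{equation}
For all but a fraction $C\eta$ of the scales $\lambda=2^{-j}S$, $1\le j\le\eta^{-10}$, there are an open set $\Omega$, a function $\theta\in C_c^\infty(\Omega)$ with values in $[0,1]$, and $\bar\phi\in C^\infty(\Omega)$ with the following properties.
\begin{itemize}
\item[(a)] $|\nabla\theta|\le C\eta^5/\lambda$, $|\nabla\bar\phi|\le1$ and $|\nabla^2\bar\phi|\le C/\lambda$.
\item[(b)] For $x$ outside a set of $\omega$-measure at most $C\eta\|\omega\|$, we have $\theta=1$ on $B(x,\lambda)$ and $|\bar\phi(x)-\phi(x)|\le2\lambda$.
\item[(c)] If $\alpha\in C^1(\Omega)$, $|\alpha|\le1$ and $|\nabla\alpha|\le1/(\eta\lambda)$, then for every $l$
\[
\Big|\int\theta\alpha\,(\nabla\phi-\nabla\bar\phi)\cdot dF_l\Big|\le C\eta\|\omega\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\|\omega\|=1$.

\emph{Step 1: choice of the scales.}
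Consider the nested dyadic partitions of the plane into half-open squares of sides $2^mS$. Translate them all by a vector chosen uniformly in $[0,\eta^{-7}S)^2$. Given $\lambda$, call \emph{large} the squares of side $\eta^{-7}\lambda$, and \emph{small} those of side $\eta^7\lambda$.

The set of points within $3\eta^{-5}\lambda$ of the boundary of a large square has expected $\omega$-measure at most $12\eta^2$. Fix a translation for which the mean of this measure over the scales is at most $12\eta^2$. Discard the scales at which it exceeds $\eta$.

Let $\xi_l$ be the density, with respect to $\omega$, of the $\R^3$-valued measure $(F_l,\nabla\phi\cdot F_l)$. Then $\sum_l|\xi_l|^2\le2$. Let $\xi_l^+$ and $\xi_l^-$ be the conditional expectations of $\xi_l$ on the large and on the small squares. By orthogonality of martingale increments,
\[
\sum_\lambda\sum_l\|\xi_l^+-\xi_l^-\|_{L^2(\omega)}^2\le28\log_2(1/\eta).
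\]
Discard the scales at which the inner sum exceeds $\eta^6$; there are at most $\eta^{-7}$ of them. Discard also those with $\lambda>\eta^5S$. In total we have discarded a fraction at most $C\eta$.

Fix a remaining scale. If $h:\R^2\to\R^3$ satisfies $|h|\le2$ and $\Lip h\le C/(\eta\lambda)$, then
\begin{equation}\label{replace}
\Big|\int h\cdot(\xi_l-\xi_l^+)\,d\omega\Big|\le C\eta^3.
\end{equation}
Indeed, freezing $h$ on each small square costs $C\eta^6$, after which $\xi_l$ can be replaced by $\xi_l^-$.

Choose finitely many large squares, each of positive measure, with total measure at least $1-\eta$. Let $\Omega$ be the union of their interiors. Take $\theta$ as in (a), equal to $1$ at the points of $\Omega$ at distance at least $2\eta^{-5}\lambda$ from $\partial\Omega$. The assertion on $\theta$ in (b) follows.

\emph{Step 2: $\phi$ is almost affine along the flows.}
Write $\xi_l^+=(\tau_l,a_l)\in\R^2\times\R$. For $t\in[-\lambda/\eta,\lambda/\eta]^k$ put
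\[
y_t=\sum_lt_l\tau_l,\qquad z_t=\sum_lt_la_l.
\]
These functions are constant on each large square and bounded by $\lambda\eta^{-2}$. We claim that, for every such $t$,
\begin{equation}\label{linear}
\int\theta(x)\,|\phi(x+y_t)-\phi(x)-z_t|\,d\omega(x)\le C\eta\lambda.
\end{equation}
Let $s=\eta\lambda$ and $\Psi(z)=(z^2+s^2)^{1/2}$. For $0\le r\le1$ set
\[
Z_r(x)=\phi_s(x+ry_t)-\phi(x)-rz_t,\qquad J(r)=\int\theta\,\Psi(Z_r)\,d\omega.
\]
Then $J(0)\le2s$ and $J'(r)=\sum_lt_l\int h\cdot\xi_l^+\,d\omega$, where
\[
h(x)=\theta(x)\Psi'(Z_r(x))\,\big(\nabla\phi_s(x+ry_t),-1\big).
\]
Estimate \eqref{replace} applies to this $h$. Moreover,
\[
\int h\cdot\xi_l\,d\omega
=\int\nabla\big(\theta\Psi(Z_r)\big)\cdot dF_l-\int\Psi(Z_r)\nabla\theta\cdot dF_l.
\]
Since $\Psi(Z_r)\le C\lambda\eta^{-2}$, both integrals on the right have modulus at most $C\eta^3$, by \eqref{div} and the bound on $\nabla\theta$. Hence $|J'|\le k(\lambda/\eta)\,C\eta^3\le C\eta\lambda$. The resulting bound on $J(1)$ proves \eqref{linear}.

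\emph{Step 3: averaging.}
On $\Omega$ define $\bar\phi(x)=\mathbb E_t\,\phi_\lambda(x+y_t)$, with $t$ uniform in the cube. Property (a) is clear. Since $\mathbb E_tz_t=0$,
\[
|\bar\phi(x)-\phi(x)|\le\lambda+\mathbb E_t|\phi(x+y_t)-\phi(x)-z_t|.
\]
Thus (b) follows from \eqref{linear} and Markov's inequality. Next,
\[
\tau_l\cdot\nabla\bar\phi(x)-a_l
=\mathbb E_t\,\partial_{t_l}\big[\phi_\lambda(x+y_t)-\phi(x)-z_t\big].
\]
The right side is $\eta/(2\lambda)$ times the difference between the means of the bracket on the faces $t_l=\pm\lambda/\eta$. By \eqref{linear} and $|\phi_\lambda-\phi|\le\lambda$, we get
\[
\int\theta\,|\tau_l\cdot\nabla\bar\phi-a_l|\,d\omega\le C\eta.
\]
Now \eqref{replace}, with $h=\theta\alpha(-\nabla\bar\phi,1)$, gives (c).
\end{proof}

The next theorem restores the gradient of $\phi$ by adding to $\bar\phi$ a corrector of very small amplitude. The obstructions to doing so are flows with small divergence, and Lemma \ref{lem:smooth} removes them.

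\begin{theorem}[Flattening]\label{thm:flat}
Let $\sigma$ be a compactly supported probability measure on $\R^2$, and let $\rho>0$. For all but a fraction $C\delta$ of the scales $\lambda=2^j\rho$, $0\le j<\delta^{-64}$, there are a Lipschitz function $H$ and a Borel set $E$, with $\sigma(E)\le C\delta^{1/2}$, such that
\begin{itemize}
\item[(a)] $|H|\le5\lambda$ and $\Lip(\phi-H)\le1+C\delta$ on $\R^2$;
\item[(b)] $\Lip(H;B(x,\rho))\le\delta^{1/2}$ for $x\notin E$;
\item[(c)] $\aff(\phi-H;B(x,r))\le Cr^2/\lambda+\delta\lambda$ for $x\notin E$ and $r\le\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
By scaling, assume $\rho=1$. For a continuous vector field $p$, write $p^*(x)=\max_{B(x,1)}|p|$.

\emph{Step 1: correctors and their dual flows.}
Let $\mathcal V$ be a maximal $\delta$-separated subset of $B(0,1)$, so that $|\mathcal V|\le9\delta^{-2}$. For $v\in\mathcal V$ define
\begin{gather*}
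\mathcal A_v=\{p\in C_0(\R^2;\R^2):|v+p|\le1+2\delta\},\qquad
\Phi_v(p)=\int(\nabla\phi-v-p)^*\,d\sigma,\\
D_v(s)=\inf\{\Phi_v(\nabla\psi):\psi\in C_c^1,\ |\psi|\le s,\ \nabla\psi\in\mathcal A_v\}.
\end{gather*}
Each $D_v$ is nonincreasing, with values in $[0,2]$.

Divide the scales into $\delta^{-4}$ blocks $s\le\lambda<S$, each containing $\delta^{-60}$ scales. With at most $18\delta^{-3}$ exceptions, the blocks satisfy $\sum_v(D_v(s)-D_v(S))\le\delta$. Fix such a block. Choose $\psi_v$ admissible for $D_v(s)$ so that
\begin{equation}\label{stable}
\sum_v\big(\Phi_v(\nabla\psi_v)-D_v(S)\big)\le2\delta.
\end{equation}

The functional $\Phi_v$ is convex and continuous on $C_0$, and $0$ is an interior point of $\mathcal A_v$. By Fenchel--Rockafellar duality \cite[Theorem 1.12]{Brezis}, there is a finite vector measure $F_v$ such that
\begin{equation}\label{fenchel}
\Phi_v(p)+\int(p-\nabla\psi)\cdot dF_v\ge D_v(S)
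\end{equation}
for all $p\in\mathcal A_v$ and all $\psi\in C_c^1$ with $|\psi|\le S$. Taking first $\psi=0$, $|p|\le\delta$, and then $p=0$, we find
\begin{equation}\label{flows}
\|F_v\|\le3/\delta,\qquad\Big|\int\nabla\psi\cdot dF_v\Big|\le2\|\psi\|_\infty/S.
\end{equation}

Apply Lemma \ref{lem:smooth} with $\eta=\delta^6$ and $\omega=\sigma+\sum_v|F_v|$, noting that $1\le\|\omega\|\le C\delta^{-3}$. Discard the scales excluded by the lemma, and those with $\lambda<s/\eta^2$. Over all the blocks, the discarded fraction is at most $C\delta$. Fix a remaining scale. Then $1\le s\le\delta^{12}\lambda$.

\emph{Step 2: definition of $H$.}
Let $(m_v)$ be a smooth partition of unity on $B(0,1)$, with $m_v=0$ outside $B(v,2\delta)$ and $|\nabla m_v|\le C/\delta$. On $\Omega$ put
\[
\alpha_v=m_v(\nabla\bar\phi),\qquad w=\bar\phi+\sum_v\alpha_v\psi_v.
\]
Then $|\nabla\alpha_v|\le C/(\delta\lambda)$, $|w-\bar\phi|\le s$, and
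\begin{equation}\label{gradw}
\Big|\nabla w-\sum_v\alpha_v(v+\nabla\psi_v)\Big|\le2\delta+C\delta^{-3}s/\lambda\le3\delta.
\end{equation}
In particular $|\nabla w|\le1+5\delta$.

Let $H$ be $\theta$ times the truncation of $\phi-w$ to $[-5\lambda,5\lambda]$, extended by zero outside $\Omega$. Almost everywhere, $\nabla(\phi-H)$ is a convex combination of $\nabla\phi$ and $\nabla w$, up to an error at most $5\lambda|\nabla\theta|$. This proves (a).

\emph{Step 3: the gradient is restored.}
Put $e_v=\nabla\phi-v-\nabla\psi_v$, so that $|e_v|\le3$. Fix $v$, let $m=\theta\alpha_v$, and consider
\[
p=(1-m)\nabla\psi_v+m(\nabla\phi-\nabla\bar\phi).
\]
Since $|\nabla\bar\phi-v|\le2\delta$ wherever $m\ne0$, we have $p\in\mathcal A_v$. Also
\[
\nabla\phi-v-p=(1-m)e_v+m(\nabla\bar\phi-v),
\]
and $m$ oscillates by at most $C/(\delta\lambda)\le\delta^3$ on unit discs. Therefore
\[
\Phi_v(p)\le\Phi_v(\nabla\psi_v)-\int m\,e_v^*\,d\sigma+2\delta\int m\,d\sigma+C\delta^3.
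\]
On the other hand,
\[
p=\nabla\big((1-m)\psi_v\big)+\psi_v\nabla m+\theta\alpha_v(\nabla\phi-\nabla\bar\phi).
\]
By \eqref{flows} and Lemma \ref{lem:smooth}(c),
\[
\int p\cdot dF_v\le\frac{2s}S+\frac{Cs}{\delta^2\lambda}+C\eta\|\omega\|\le C\delta^3.
\]
Insert these bounds in \eqref{fenchel} with $\psi=0$, sum over $v$, and use \eqref{stable}. We obtain
\[
\int\theta\sum_v\alpha_ve_v^*\,d\sigma\le C\delta.
\]

Let $E$ be the union of the exceptional set in Lemma \ref{lem:smooth}(b) and the set where the last integrand exceeds $\delta^{1/2}/2$. Then $\sigma(E)\le C\delta^{1/2}$.

If $x\notin E$, then on $B(x,\lambda)$ we have $\theta=1$ and $|\phi-w|\le4\lambda+s<5\lambda$. Hence $\phi-H=w$ there, and (c) follows from Taylor's formula for $\bar\phi$. Finally, \eqref{gradw} shows that on $B(x,1)$
\[
|\nabla H|\le\sum_v\alpha_v(x)e_v^*(x)+C\delta^{-3}/\lambda+3\delta\le\delta^{1/2},
\]
which is (b).
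\end{proof}

\section{The max-plus metrics}\label{sec:metric}

Fix $\eps$, and let $n=\lceil\log_2N\rceil$. Set $K_0=\eps^{-20}$. For each \emph{level} $i\ge0$, let $K_i$ be the least $K\in\{K_0,4K_0,16K_0,\dots\}$ with $i<K^{700}$. Define
\[
P_i=K_i^{700-1/2},\qquad q_i=\frac{\eps}{(i+1)^2}.
\]
The exponents have not been optimized. The numbers $P_i$ are integers, with $P_i\le P_{i+1}\le4^{700}P_i$, and
\begin{equation}\label{P}
\sum_{i:\,K_i=K}\frac1{P_i}\le K^{1/2},\qquad
P_i\le C\big(K_0^{700}+i^{1-1/1400}\big).
\end{equation}

\begin{definition}[Boxes and traces]
An \emph{$i$-box} is a closed axis-parallel rectangle with sides of length at most $P_i2^i$, and with corners in $(t,t)+2^i\Z^2$ for some $t\in\Z$. It carries a square mesh of step $2^i$. Its \emph{origin} is its lower left corner.

An \emph{$i$-trace} on an $i$-box $R$ is a function $b:\partial R\to[-3P_i2^i,3P_i2^i]$ that vanishes at the origin of $R$, is affine on each mesh edge, and has nodal values in $q_i2^i\Z$.
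\end{definition}

We shall repeatedly round nodal values to the nearest element of $q_i2^i\Z$, with a fixed rule for ties. The piecewise bilinear interpolant of the rounding errors, on the mesh of step $2^i$, is $2q_i$-Lipschitz.

\begin{definition}[Splittings]
Let $i\ge1$, and let $b$ be an $i$-trace on $R$. A \emph{splitting} of $(R,b)$ consists of the following data, on the mesh of step $2^{i-1}$.
\begin{itemize}
\item A division of $R$ into $(i-1)$-boxes $R'$, by at most $4^{701}$ mesh lines in each direction.
\item A function $a$ on the union of their boundaries, bounded in modulus by $3P_i2^i$ and affine on each mesh edge. It equals $b$ on $\partial R$, and its other nodal values lie in $q_{i-1}2^{i-1}\Z$.
\end{itemize}
For each $R'$, with origin $o'$, round the nodal values of $a-a(o')$ on $\partial R'$. We require the result to be an $(i-1)$-trace $b'$. We denote by $\ell_{R'}$ the piecewise bilinear function on $R'$ that equals $a-b'$ at the boundary nodes and $a(o')$ at the interior nodes. It is $2q_{i-1}$-Lipschitz.
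\end{definition}

We now define finite, possibly empty, families $\F_i(R,b)$ of functions on $R$ with boundary values $b$.

For $i=0$, consider all assignments of values in $q_0\Z$ to the interior integer points of $R$. Retain those that, together with $b$, form a $(1+9\eps)$-Lipschitz function. The family $\F_0(R,b)$ consists of their largest $(1+9\eps)$-Lipschitz extensions to $R$.

For $i\ge1$, a member of $\F_i(R,b)$ is obtained by choosing a splitting and, for each $R'$, a function $u'\in\F_{i-1}(R',b')$. It equals $\ell_{R'}+u'$ on $R'$. The pieces agree on common sides, where they equal $a$.

\begin{definition}[The max-plus metric]
Let $\F$ be the union of the families $\F_n(R,b)$, over all $n$-boxes $R$ containing $G_N$ in their interior and all $n$-traces $b$. For $\mu,\nu\in\mathcal P(G_N)$, set
\[
\M(\mu,\nu)=\frac1{1+13\eps}\,\max_{u\in\F}|\langle u,\mu-\nu\rangle|.
\]
\end{definition}

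\subsection{\emph{Equivalence with $W_1$}}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every sufficiently small $\eps=2^{-m}$, every $N\ge2$ and all $\mu,\nu\in\mathcal P(G_N)$,
\[
(1-C\eps)\,W_1(\mu,\nu)\le\M(\mu,\nu)\le W_1(\mu,\nu).
\]
In particular, $\M$ is a metric, induced by a norm on the functions on $G_N$ with zero sum.
\end{theorem}

The upper bound is immediate. Gluing functions on rectangles that tile a rectangle preserves a common Lipschitz bound. Hence the members of $\F$ have Lipschitz constant at most $1+9\eps+2\sum_iq_i\le1+13\eps$, and \eqref{dual} applies.

For the lower bound we choose the splittings at random. Let $t$ be uniform in $\{0,\dots,2^n-1\}$. For $0\le i\le n$ and $l=1,2$, let $t_{i,l}$ be uniform in $\{0,\dots,P_i-1\}$. All these variables are independent. Define the meshes $\Lambda_j=(t,t)+2^j\Z^2$, for all integers $j\le n$, and the \emph{cuts}
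\[
\Gamma_i=\bigcup_{l=1,2}\big\{x\in\R^2:x_l\in t+2^i(t_{i,l}+P_i\Z)\big\}.
\]
Given $t$, the cuts are independent. For every $x$,
\begin{equation}\label{near}
\mathbb P\big(\dist(x,\Gamma_i)\le r\big)\le\frac{6r}{2^iP_i}\qquad\text{if }r\ge1.
\end{equation}
The same bound holds conditionally on $t$ if $r\ge2^i$.

A function is \emph{adapted} if, for every $i$, it is affine on each edge of the mesh $\Lambda_i$ contained in $\Gamma_i$. The main point is that adapted potentials are almost optimal, although $\sum_i1/P_i$ diverges.

\begin{proposition}\label{prop:adapted}
Let $\mu,\nu\in\mathcal P(G_N)$. With probability at least $1/2$, there is an adapted $1$-Lipschitz function $u$ on $\R^2$ such that
\[
\langle u,\mu-\nu\rangle\ge(1-C\eps)\,W_1(\mu,\nu).
\]
\end{proposition}

\begin{proof}
Put $f=\mu-\nu$ and $W=W_1(\mu,\nu)$, and assume $W>0$. By mollifying an optimal potential, choose $\phi\in C^1(\R^2)$ with $|\nabla\phi|\le1$ and $\langle\phi,f\rangle\ge(1-\eps)W$. Let $\pi$ be an optimal plan, and let
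\[
\sigma=\frac1W\sum_{x,y}\pi_{xy}\,\mathcal H^1|_{[x,y]}
\]
be its normalized transport density.

\emph{Step 1: flattening near the cuts.}
Let $T_i=K_i^{640}$. For each value of $K$, divide $[0,K^{700})$ into intervals $[k,k+K^{640})$. On each of them apply Theorem \ref{thm:flat} with $\delta=K^{-10}$ and $\rho=K2^k$. Call a level $i$ with $K_i=K$ \emph{regular} if the scale $\lambda=K2^i$ is not excluded. At most $CK^{690}$ of these levels are irregular.

For regular $i$ we obtain $H_i$ and $E_i$, with $\sigma(E_i)\le CK_i^{-5}$, such that
\begin{gather}
|H_i|\le5K_i2^i,\qquad\Lip(\phi-H_i)\le1+CK_i^{-10},\label{H1}\\
\Lip\big(H_i;B(x,2^{i-T_i})\big)\le K_i^{-5}\qquad(x\notin E_i),\label{H2}\\
\aff\big(\phi-H_i;B(x,r)\big)\le\frac{Cr^2}{K_i2^i}+\frac{2^i}{K_i^9}
\qquad(x\notin E_i,\ r\le K_i2^i).\label{H3}
\end{gather}
For irregular $i$ put $H_i=0$ and $E_i=\emptyset$, so that \eqref{H1} and \eqref{H2} still hold. None of these objects depends on the cuts.

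Fix a smooth $\vartheta:\R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac14,\frac14]$, whose integer translates sum to $1$. With $d_i=K_i^32^i$, put
\begin{gather*}
\zeta_{i,l}(s)=\sum_{z\in t+2^i(t_{i,l}+P_i\Z)}\vartheta\Big(\frac{s-z}{d_i}\Big),\\
\zeta_i(x)=1-\big(1-\zeta_{i,1}(x_1)\big)\big(1-\zeta_{i,2}(x_2)\big).
\end{gather*}
The function $\zeta_i$ takes values in $[0,1]$. It equals $1$ within distance $d_i/4$ of $\Gamma_i$, and vanishes at distance at least $d_i$. Also $|\nabla\zeta_i|\le C/d_i$ and $|\nabla^2\zeta_i|\le C/d_i^2$. Since $\mathbb E[\zeta_{i,l}(s)\mid t]=K_i^3/P_i$ for every $s$,
\begin{equation}\label{centered}
\mathbb E[\nabla\zeta_i(x)\mid t]=0.
\end{equation}
Define
\[
\widetilde\phi=\phi-\sum_{i=0}^n\zeta_iH_i.
\]

\emph{Step 2: good points.}
Let $A=2\eps^{-2}$. Put $\beta_i=K_i^{-3/4}$ for regular $i$, and $\beta_i=1$ otherwise. Call $i$ \emph{active} at $x$ if $\dist(x,\Gamma_i)\le2d_i$. Given $t$, these events are independent, with probabilities at most $12K_i^3/P_i$.

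A point $x$ is \emph{good} if the following conditions hold.
\begin{itemize}
\item[(G1)] $x\notin E_i$ for every active $i$.
\item[(G2)] Any two active levels $i'<i$ satisfy $i-i'>2T_i$.
\item[(G3)] $\sum_{i\text{ active}}K_i^{-4}\le\eps$.
\item[(G4)] $\big|\sum_{i=k}^nH_i(x)\nabla\zeta_i(x)\big|\le\eps$ for $0\le k\le n$.
\item[(G5)] $\displaystyle\sum_{i=0}^n\ \sum_{j\in\Z,\ j<i}\mathbf 1_{\{\dist(x,\Gamma_i)\le A2^j\}}\min\{1,2^{i-j}\beta_i\}\le\eps$.
\end{itemize}
Draw $x$ from $\sigma$, independently of the cuts. We estimate the probability that each condition fails, using \eqref{P}.

Condition (G1) fails with probability at most $C\sum_iK_i^{-2}/P_i\le CK_0^{-3/2}$.

For (G2), the definition of $K_i$ gives, since $K_0$ is large,
\begin{equation}\label{slow}
K_{i'}\ge K_i/4\qquad\text{if }i'\ge0\text{ and }i'\ge i-2T_i.
\end{equation}
The probability of failure is thus at most $C\sum_iT_iK_i^6/P_i^2\le CK_0^{-53}$.

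The sum in (G3) has mean at most $C\sum_iK_i^{-1}/P_i\le CK_0^{-1/2}$.

Given $x$ and $t$, the terms in (G4) are independent, and they are centered by \eqref{centered}. The $i$-th term has modulus at most $CK_i^{-2}$, and vanishes unless $i$ is active. The variances therefore sum to at most $CK_0^{-1/2}$. By Kolmogorov's maximal inequality, (G4) fails with probability at most $C\eps^{-2}K_0^{-1/2}$.

In (G5), by \eqref{near}, all terms with $j<0$ vanish outside an event of probability at most $12A/P_0$. The sum of the other terms has mean at most
\[
\sum_i\frac{6A}{P_i}\sum_{m\ge1}\min\{2^{-m},\beta_i\}\le CAK_0^{-1/4}\log K_0.
\]
Here the irregular levels with $K_i=K$ contribute only $CAK^{-19/2}$.

Apply Markov's inequality to (G3) and (G5), and recall that $K_0=\eps^{-20}$. The total probability of failure is at most $C\eps^2\log(1/\eps)\le\eps/2$. Thus, with probability at least $1/2$ over the cuts, the good points have $\sigma$-measure at least $1-\eps$. Fix such cuts, and a compact set $\G$ of good points with $\sigma(\G)\ge1-2\eps$.

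\emph{Step 3: behaviour near a good point.}
We claim that every $x\in\G$ has the following properties.
\begin{itemize}
\item[(i)] For every $r>0$, on $B(x,r)$ the function $\widetilde\phi$ is within $\eps^2r$ of a $(1+C\eps)$-Lipschitz function.
\item[(ii)] If $i$ is regular and $\dist(x,\Gamma_i)\le A2^i$, then $\aff(\widetilde\phi;B(x,2A2^i))\le\beta_i2^i$.
\item[(iii)] $\widetilde\phi-\phi$ is $C\eps$-Lipschitz on a neighbourhood of $x$.
\end{itemize}

Fix $B=B(x,r)$, and call a level $i$ \emph{fine} if $d_i<r$. If there are fine levels and $k$ is the largest, then
\begin{equation}\label{fine}
\sum_{i\text{ fine}}|\zeta_iH_i|\le10K_k2^k\le10r/K_k^2\le\eps^2r.
\end{equation}
If $i$ is neither fine nor active, then $\zeta_i=0$ on $B$. Let $i_1<i_2<\cdots$ be the remaining levels, which are active and not fine. If there are none, (i) is clear.

For $i=i_m$ with $m\ge2$, condition (G2) gives $r\le d_{i_1}\le K_i^32^{i-2T_i}\le2^{i-T_i}$. By (G1), \eqref{H1} and \eqref{H2}, almost everywhere on $B$ we have
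\begin{equation}\label{coarse}
\big|\nabla(\zeta_iH_i)-H_i(x)\nabla\zeta_i(x)\big|\le K_i^{-5}+C2^{-T_i}\le2K_i^{-5}.
\end{equation}
By (G3) and (G4), there is therefore a constant vector $Z$ with
\begin{equation}\label{Z}
|Z|\le\eps,\qquad
\Big|\nabla\sum_{m\ge2}\zeta_{i_m}H_{i_m}-Z\Big|\le\frac{2\eps}{K_{i_1}}\quad\text{a.e. on }B.
\end{equation}
For $i=i_1$, the gradient
\[
\nabla(\phi-\zeta_iH_i)=(1-\zeta_i)\nabla\phi+\zeta_i\nabla(\phi-H_i)-H_i\nabla\zeta_i
\]
has modulus at most $1+CK_0^{-2}$. This proves (i).

If $r\le\min_{0\le i\le n}2^{i-T_i}$, no level is fine, and \eqref{coarse} holds for all active levels. Conditions (G3) and (G4) then give (iii).

For (ii), take $r=2A2^i$. Then $\zeta_i=1$ on $B$, and $i$ is active and not fine. All levels $i'\le i-2T_i$ are fine, so $i=i_1$ by (G2). For the same reason, \eqref{slow} gives $K_k\ge K_i/4$ in \eqref{fine}. Combining \eqref{H3}, \eqref{fine} and \eqref{Z}, we obtain
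\[
\aff(\widetilde\phi;B)\le CA^22^i/K_i\le\beta_i2^i,
\]
because $CA^2\le\eps^{-5}=K_0^{1/4}$.

\emph{Step 4: Lipschitz truncation.}
Let $D(y)=\dist(y,\G)$. Take a regularized distance $\Delta$ \cite[Chapter VI, Theorem 2]{Stein}: it is smooth outside $\G$, and
\[
D/C\le\Delta\le D,\qquad|\nabla\Delta|\le C,\qquad|\nabla^2\Delta|\le C/D.
\]
Define the continuous function
\[
g(y)=\int\widetilde\phi\big(y+\eps\Delta(y)z\big)\varrho(z)\,dz,
\]
which equals $\widetilde\phi$ on $\G$.

Let $y\notin\G$. Apply (i) at a nearest point of $\G$, with $r=3D(y)$. With $s=\eps\Delta(y)$, the error in (i) is at most $C\eps s$. Consequently, at this $(y,s)$, the function $U(y,s)=\widetilde\phi_s(y)$ satisfies
\[
|\nabla_yU|\le1+C\eps,\qquad|\partial_sU|\le C,\qquad|\nabla^2_{y,s}U|\le C/s.
\]
The chain rule gives
\begin{equation}\label{g}
|\nabla g|\le1+C\eps,\qquad|\nabla^2g|\le\frac C{\eps D}\qquad\text{outside }\G.
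\end{equation}
By (i), the restriction of $g$ to $\G$ is also $(1+C\eps)$-Lipschitz. Dividing any segment at its first and last points in $\G$, we conclude that $\Lip g\le1+C\eps$ on $\R^2$.

Since $\varrho$ is even, the averaging preserves affine functions. For $x\in\G$, under the hypotheses of (ii), it follows that
\begin{equation}\label{gflat}
\aff\big(g;B(x,A2^i)\big)\le\beta_i2^i.
\end{equation}

\emph{Step 5: making the function adapted.}
Let $I_j$ denote bilinear interpolation on $\Lambda_j$. For each integer $j<n$, define a piecewise bilinear function $h_j$ on $\Lambda_j$. Its nodal values are those of $g-I_{j+1}g$ on $\bigcup_{i>j}\Gamma_i$, and zero elsewhere. Since $|h_j|\le C2^j$, the series $h=\sum_{j<n}h_j$ converges uniformly.

On $\Gamma_i$ we have $h_j=I_jg-I_{j+1}g$ for every $j<i$. Therefore
\[
g-h=I_ig-\sum_{i\le j<n}h_j\qquad\text{on }\Gamma_i,
\]
and $g-h$ is adapted.

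We claim that $\Lip h\le C\eps$. Let $y$ lie on no mesh line, and let $x$ be a nearest point of $\G$. If $2^j\le\eps^2D(y)$, then \eqref{g} gives $|\nabla h_j(y)|\le C2^j/(\eps D(y))$. These terms sum to at most $C\eps$.

If $2^j>\eps^2D(y)$, the square of $\Lambda_{j+1}$ containing $y$ lies in $B(x,A2^j)$. Thus $\nabla h_j(y)=0$ unless $\dist(x,\Gamma_i)\le A2^j$ for some $i>j$. In that case the Lipschitz bound for $g$, together with \eqref{gflat} when $i$ is regular, gives
\[
|\nabla h_j(y)|\le C\min\{1,2^{i-j}\beta_i\}.
\]
By (G5), these terms also sum to at most $C\eps$. All partial sums of $h$ are therefore $C\eps$-Lipschitz, and so is $h$.

\emph{Step 6: the value.}
Consider the derivative of $g-\phi$ along a segment of the plan $\pi$. Its modulus is at most $3$ almost everywhere. At almost every point of the segment that lies in $\G$, the derivative of $g-\widetilde\phi$ vanishes, so the modulus is at most $C\eps$ by (iii). Integrating along the segments, we find
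\[
|\langle g-\phi,f\rangle|\le\big(C\eps+3\sigma(\R^2\setminus\G)\big)W\le C\eps W.
\]
Also $|\langle h,f\rangle|\le C\eps W$. The function $u=(g-h)/(1+C\eps)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to prove the lower bound. By \eqref{near}, $\Gamma_n$ meets $[0,N]^2$ with probability at most $6/P_n<1/2$. Hence there are cuts for which Proposition \ref{prop:adapted} provides a function $u$, and for which $G_N$ lies in the interior of one square $R$ determined by $\Gamma_n$.

For each $i$, the lines of $\bigcup_{k\ge i}\Gamma_k$ divide $R$ into $i$-boxes. Each $i$-box is divided into $(i-1)$-boxes by at most $4^{701}$ lines in each direction.

Subtract a constant so that $u$ vanishes at the origin of $R$. Round its nodal values on $\partial R$ by adding a piecewise bilinear function on $\Lambda_n$. This produces an $n$-trace.

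We now descend through the levels. Suppose that on an $i$-box we have a function whose boundary values form an $i$-trace, and which is adapted to the cuts of lower levels. Add a piecewise bilinear function on $\Lambda_{i-1}$, vanishing on the boundary of the box, to round the nodal values on the new dividing lines. This defines the function $a$ of a splitting. On each smaller box $R'$ subtract $\ell_{R'}$, which leaves a function with boundary values $b'$. Both operations preserve adaptedness to the cuts of levels at most $i-1$. At level $0$, round also the values at the interior integer points.

Throughout this process the Lipschitz constants are at most
\[
1+4\sum_iq_i+2q_0\le1+9\eps.
\]
So the bounds in the definitions of traces and splittings hold, and so does the condition defining $\F_0$. We obtain a member $\widehat u$ of $\F$.

The functions $\ell_{R'}$ are added back in the definition of $\widehat u$. On $G_N$, the difference $\widehat u-u$ is thus a constant plus the sum of the rounding functions. This sum is continuous on $R$, with Lipschitz constant at most $2\sum_iq_i+2q_0\le6\eps$. Hence $\langle\widehat u,\mu-\nu\rangle\ge(1-C\eps)W_1(\mu,\nu)$.
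\end{proof}

\subsection{\emph{Comparison with $W_2$}}

In \cite{ACGTV}, for measures with the same center, $W_2^2$ is bounded by a Fourier-based metric with a constant of order $N^3$. The metric $\M$ gives a bound of this form that is uniform in $N$, with no condition on the centers.

\begin{corollary}
Rescale the grid to the unit square, dividing $W_1$, $W_2$ and $\M$ by $N$. Then
\[
\M\le W_2,\qquad W_2^2\le\sqrt2\,(1+C\eps)\,\M.
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with $W_1\le W_2$ and $W_2^2\le\sqrt2\,W_1$.
\end{proof}

The square cannot be removed for any norm of $\mu-\nu$. If a mass $m$ is moved from a Dirac mass to another fixed pixel, such a norm is proportional to $m$, while $W_2$ is proportional to $\sqrt m$.

\section{Computational cost}\label{sec:cost}

We count each arithmetic operation, and each maximum of two numbers, as one operation.

\begin{theorem}\label{thm:cost}
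The value $\M(\mu,\nu)$ is computed by a sequence of at most $\exp(\eps^{-C})N^2$ operations, which depends only on $N$ and $\eps$. It first evaluates linear functionals of $\mu-\nu$, and then uses only sums and maxima. The sequence can be constructed deterministically within the same bound.
\end{theorem}

\begin{proof}
Put $f=(\mu-\nu)/(1+13\eps)$. Let $\langle u,f\rangle_R$ be the pairing restricted to $R$ without its upper and right sides. Whenever $\F_i(R,b)$ is nonempty, set
\[
V_i(R,b)=\max_{u\in\F_i(R,b)}\langle u,f\rangle_R.
\]
For $i\ge1$, the definition of the families gives
\begin{equation}\label{recursion}
V_i(R,b)=\max_{\text{splittings}}\ \sum_{R'}\Big(\langle\ell_{R'},f\rangle_{R'}+V_{i-1}(R',b')\Big).
\end{equation}
Only splittings for which all the families $\F_{i-1}(R',b')$ are nonempty are used. We run this recursion for $f$ and $-f$, and take the maximum over the pairs $(R,b)$ that define $\F$.

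\emph{The filters.}
Consider all half-open squares of side $2^i$ that meet $G_N$ and have corners in some $(t,t)+2^i\Z^2$. There are $2^i$ distinct meshes of this kind, and $2^i\le2N$. The number of squares is thus at most $C2^{-i}N^2$.

On each square, compute the sums of $f$, $x_1f$, $x_2f$ and $x_1x_2f$. For $i\ge1$, each is a sum of four quantities from the previous level. The total cost is $CN^2$. Each term $\langle\ell_{R'},f\rangle_{R'}$ in \eqref{recursion} is a linear combination of at most $CP_i^2$ of these moments.

\emph{The maxima.}
Boxes that miss $G_N$ have value zero. The number of other $i$-boxes is at most
\[
C\,2^iP_i^2\,(N/2^i+P_i)^2\le C\,2^{-i}P_i^4N^2.
\]
A trace and a splitting involve at most $CP_i$ nodes, with at most $CP_i/q_i$ possible values at each. There are at most $P_i^C$ choices of dividing lines. The cost of an $i$-box is therefore at most $\exp(CP_i\log(P_i/q_i))$ for $i\ge1$. By enumeration, the cost of a $0$-box is at most $\exp(CP_0^2\log(P_0/q_0))\le\exp(\eps^{-C})$.

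By the second bound in \eqref{P} and Young's inequality,
\[
CP_i\log(P_i/q_i)\le\eps^{-C'}+\tfrac i2\log2
\]
for an absolute constant $C'$. The total cost is at most $\exp(\eps^{-C})N^2\sum_i2^{-i/2}$, which has the required form.

\emph{The construction.}
Whether $\F_i(R,b)$ is empty is independent of $f$, and invariant under translation of $(R,b)$. At level $0$ one checks the Lipschitz inequality for each pair of boundary edges or interior nodes. This amounts to testing the sign of a rational quadratic polynomial on a square, a segment or a point, which takes a bounded number of operations. At higher levels, nonemptiness follows from the recursion. The preceding count thus also bounds the cost of preparing the tables.
\end{proof}

The dependence on $N$ is optimal. A norm on the functions with zero sum must depend on at least $N^2-1$ pixel values, so it cannot be computed with $o(N^2)$ binary operations.

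\section{Conclusions}\label{sec:end}

On planar grids, $W_1$ is approximated within any prescribed relative error by a norm whose cost is linear in the number of pixels. The divergence of the constants of equivalence for Fourier-based and wavelet metrics is therefore not forced by their low cost.

The result has clear limits. The constant in \eqref{cost} is far too large for numerical use. The recursion selects an almost optimal potential, but does not produce a transport plan. For $W_2$ we obtain only a H\"older comparison. Finally, the count in Section \ref{sec:cost} is specific to the plane: in dimension $d$ a trace has about $P_i^{d-1}$ nodes, and our values of $P_i$ are then too large. We do not know whether such metrics of linear cost exist for $d\ge3$.

\end{document}
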